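\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A critical dimension for uniqueness in measure differential equations with state--dependent delays and an application to periodic averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which continuous nondecreasing integrators $g$ give unique solutions of ${\rm d}x=f(x(t),x(t-r(x(t))))\dd g(t)$, where $f$ and $r$ are Lipschitz and $r$ lies between two positive constants. Suppose that ${\rm d}g$ is Ahlfors regular of dimension $\alpha\in(0,1)$. We prove that the scalar problems with piecewise monotone feedback and piecewise monotone $\alpha$--H\"older histories are all uniquely solvable if and only if $\alpha>1/2$. For $\alpha\le1/2$, uniqueness can fail with linear $f$, analytic $r$ and a constant history. Systems behave differently: an analytic planar system loses uniqueness whenever ${\rm d}g$ is periodic and charges a set of packing dimension less than one. For systems with Lipschitz history and uniformly increasing delayed time, we give a sufficient condition for uniqueness, of optimal order, on the correlation integral of ${\rm d}g$. Finally, in periodic averaging with a regular integrator of dimension $\alpha$, solutions with the same Lipschitz history differ by $O(\eps^{1/(1-\alpha)})$ over times of order $1/\eps$, and this order is attained.
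\end{abstract}

\section{Introduction}

Uniqueness has been a delicate point for equations with state--dependent delays since the work of Driver \cite{Dr} in 1963. For Lipschitz nonlinearities, a Lipschitz history determines the solution, whereas a continuous one may not. We refer to \cite{HKWW} for the general theory and to \cite{Re26} for recent examples. Uniqueness for continuous histories can be recovered when the delayed time has a positive derivative \cite{Wi}, or when the delay ignores the most recent part of the state \cite{Re09}. Hartung \cite{Ha} allows finitely many impulses, with piecewise Lipschitz histories and a piecewise strictly monotone delayed time.

Measure functional differential equations, in which ${\rm d}t$ is replaced by a Stieltjes measure ${\rm d}g$, are studied in \cite{FMS,Sl}. Mesquita, Oliveira and dos Reis \cite{MOR} brought state--dependent delays into this setting. They obtained existence, uniqueness and a periodic averaging principle for general left--continuous nondecreasing integrators. Their conditions (B4) and (C6) require the right--hand side to be Lipschitz, in an integrated sense, under time shifts of any regulated function. This suits suitably distributed delays, as in their Example 3.5, but excludes the evaluation of the solution at a single delayed time.

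Here we ask which integrators still give uniqueness when such an evaluation is allowed. More precisely, we consider
\begin{equation}\label{P}
\begin{array}{rcl}
x(t)&=&\phi(0)+\displaystyle\int_{t_0}^t f\bigl(x(s),x(s-r(x(s)))\bigr)\dd g(s),\quad t\ge t_0,\\[2mm]
x_{t_0}&=&\phi,
\end{array}
\end{equation}
where $g\colon\R\to\R$ is continuous and nondecreasing, $f\colon\R^n\times\R^n\to\R^n$ and $r\colon\R^n\to[r_0,r_1]\subset(0,\infty)$ are Lipschitz, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r_1,0]$. We call $\rho(t)=t-r(x(t))$ the \emph{delayed time}, and the integrand in \eqref{P} the \emph{velocity}.

When $g$ is singular, smooth data do not help. The solution inherits the roughness of $g$, and one delay later it becomes its own history. Moreover, $\rho$ can change direction infinitely often in a bounded interval. The results above therefore do not apply, and we know of no earlier study of uniqueness for \eqref{P} with a singular continuous integrator.

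Our main result concerns scalar equations with ${\rm d}g$ Ahlfors regular of dimension $\alpha\in(0,1)$. Let $f$ be piecewise monotone in the delayed variable, in the sense of (H2) below, and let $\phi$ be piecewise monotone and $\alpha$--H\"older. Then \emph{all such problems are uniquely solvable if and only if $\alpha>1/2$} (Corollary \ref{critical}). No smallness of the data and no monotonicity of $\rho$ are assumed. Thus the middle--thirds Cantor function gives uniqueness, and the middle--half Cantor function does not. For $\alpha<1/2$, the failure occurs with polynomial histories on a $C^1$--open set of equations (Theorem \ref{nonunique}).

The value $1/2$ has the following origin. During a time $s$ after a zero of the velocity, both the velocity and the increment of $g$ can be of order $s^\alpha$. The delay then changes by about $s^{2\alpha}$, while the clock advances by $s$. If $\alpha>1/2$, the clock dominates and the delayed time must move forward. Otherwise the delayed time may also be able to move backward.

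For systems there is no such threshold. An analytic planar system loses uniqueness for every periodic ${\rm d}g$ that charges a set of packing dimension less than one (Theorem \ref{packing}). On the other hand, for Lipschitz histories and a uniformly increasing delayed time, uniqueness holds if the correlation integral of ${\rm d}g$ is $o(\delta\log(1/\delta))$ along a sequence, and $o$ cannot be replaced by $O$ (Theorem \ref{correlation} and Example \ref{sqrt}). As an application, we find the optimal bound on the spread of solutions in periodic averaging with a regular integrator (Theorem \ref{funnel}).

Some of the ideas have precedents. Using the state as the independent variable, so that regularity or monotonicity in time replaces the Lipschitz condition, is classical for scalar ordinary differential equations; see \cite{We,Ho,DNS}. The balance of exponents described above parallels the nonuniqueness examples of Tanaka, Tsuchiya and Watanabe \cite{TTW}, which have $\alpha$--stable noise and $\beta$--H\"older drift with $\alpha+\beta<1$. The combination of a logarithmic estimate with the maximal function in Theorem \ref{correlation} is modeled on Crippa and De Lellis \cite{CD}.

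\medskip
\textbf{Preliminaries.}~~Throughout, $g$ is continuous and nondecreasing, $\mu={\rm d}g$, and $K$ is the support of $\mu$. A \emph{gap} is a bounded component of $\R\setminus K$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Histories and solutions are continuous, so the Perron--Stieltjes integrals of \cite{MOR} are here Riemann--Stieltjes integrals. We write ${\rm d}x=u\dd g$ for the corresponding integral identity. If $u$ is continuous and $\Phi$ is $C^1$, then ${\rm d}\Phi(x)=\Phi'(x)u\dd g$. If also $x$ is scalar and $u\ge0$, then $x$ maps the measure $u\dd g$ to Lebesgue measure on its range.

We use three standard results.

\begin{theorem}[Gronwall inequality, see {\cite[Theorem 1.2]{MOR}}]
If $\psi\ge0$ is continuous, $k,l\ge0$ and $\psi(t)\le k+l\int_a^t\psi\dd g$ on $[a,b]$, then $\psi(t)\le ke^{l(g(t)-g(a))}$ on $[a,b]$.
\end{theorem}

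\begin{theorem}[Schauder]
A continuous map of a nonempty closed convex subset of a Banach space into itself, with relatively compact range, has a fixed point.
\end{theorem}

\begin{theorem}[Hardy--Littlewood, see {\cite[Chapter I]{St}}]\label{HL}
The maximal function $\mathcal M\psi(y)=\sup_{\ell>0}\frac1{2\ell}\int_{y-\ell}^{y+\ell}|\psi|$ satisfies $\|\mathcal M\psi\|_{L^2(\R)}\le C\|\psi\|_{L^2(\R)}$.
\end{theorem}

\section{Regular integrators and an invariant phase space}

Let $0<\alpha<1$. We call $g$ \emph{$\alpha$--regular} if $\mu\ne0$ and there is $A\ge1$ such that
\begin{equation}\label{reg}
A^{-1}\ell^\alpha\le\mu[t-\ell,t+\ell]\le A\ell^\alpha\qquad\text{for all }t\in K,\ 0<\ell\le1.
\end{equation}
Then $\mu(I)\le A|I|^\alpha$ for every interval $I$ of length $|I|\le1$.

\begin{example}\label{cantor}
For $0<\lambda<1/2$, let $g_\lambda$ be the distribution function of the uniform measure on the Cantor set generated by $t\mapsto\lambda t$ and $t\mapsto\lambda t+1-\lambda$. Extend it from $[0,1]$ by $g_\lambda(t+1)=g_\lambda(t)+1$. It is $\alpha$--regular with $\alpha=\log2/\log(1/\lambda)$.
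\end{example}

We use the following conditions on the equation.
\begin{enumerate}[leftmargin=3em]
\item[(H1)] $f\colon\R^n\times\R^n\to\R^n$ and $r\colon\R^n\to[r_0,r_1]$ are Lipschitz, and $r_0>0$.
\item[(H2)] $n=1$, and for each zero $(\xi_0,z_0)$ of $f$ there is $d>0$ with the following property. On each of the two rectangles $\{|\xi-\xi_0|\le d,\ 0\le\pm(z-z_0)\le d\}$, either $f$ or $-f$ is nondecreasing in $z$.
\end{enumerate}
Condition (H2) holds if $f$ is $C^1$ and $\partial_2f\neq0$ at the zeros of $f$. It also holds if $f(\xi,z)=f_1(\xi)+f_2(z)$ with $f_2$ piecewise monotone on compact intervals, as in the Mackey--Glass and Ikeda equations.

Here a function on a compact interval is \emph{piecewise monotone} if the interval is a finite union of intervals on which the function is nondecreasing or nonincreasing. By compactness, it is enough to check monotonicity on small one--sided neighborhoods of each point. Our phase space is the set
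\[
\mathcal P_\alpha=\{\phi\colon[-r_1,0]\to\R\ :\ \phi\text{ is $\alpha$--H\"older and piecewise monotone}\}.
\]
It is not a vector space, but it contains all real--analytic functions on $[-r_1,0]$. We will see that it is invariant when $\alpha>1/2$. We begin with a covering lemma and with existence.

\begin{lemma}\label{cover}
Let $g$ be $\alpha$--regular, let $I$ be a compact interval meeting $K$ with $|I|\le1$, and let $0<\eta\le1/2$. Then $I\cap K$ is covered by intervals $[a_i,b_i]\subset I$, $1\le i\le N$, with endpoints in $K$, such that each $(b_i,a_{i+1})$ is a gap of length at least $\eta$, and
\begin{equation}\label{coverest}
b_i-a_i\le C\eta,\qquad\sum_{i<N}(a_{i+1}-a_i)^\alpha\le C\Bigl(\mu(I)\log\frac1\eta+|I|^\alpha\Bigr).
\end{equation}
The constant $C$ depends only on $A$ and $\alpha$.
\end{lemma}

\begin{proof}
Divide an interval $J$ with $0<|J|\le1$ into $3k$ equal parts. If all parts meet $K$, apply \eqref{reg} at a point of $K$ in the middle part of each of the $k$ consecutive triples. This gives $kA^{-1}(|J|/3k)^\alpha\le A|J|^\alpha$, which is false for large $k=k(A,\alpha)$. Hence $J$ contains an open interval of length $c|J|$ that misses $K$.

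Remove all gaps of length at least $\eta$ from the convex hull of $I\cap K$. Let $[a_i,b_i]$ be the remaining intervals, in increasing order. By the first paragraph, $b_i-a_i\le\eta/c$, and so $a_{i+1}-a_i\le C(a_{i+1}-b_i)$.

Let $N_\ell$ be the number of removed gaps with length in $(\ell/2,\ell]$, where $\ell\le1$. The intervals of radius $\ell/4$ about their left endpoints are disjoint, and all but at most one lie in $I$. Thus $N_\ell\ell^\alpha\le4A\mu(I)+\ell^\alpha$. Summing over the values $\ell=2^{-j}|I|\ge\eta$, $j\ge0$, proves \eqref{coverest}.
\end{proof}

\begin{lemma}\label{exist}
Under {\rm(H1)}, problem \eqref{P} has a solution on $[t_0-r_1,\infty)$ for every continuous $\phi$, and each solution on a compact interval extends to such a solution. If $\phi_k\to\phi$ uniformly, then any sequence of corresponding solutions has a subsequence converging locally uniformly to a solution of \eqref{P}. The analogous statements hold on compact intervals for ${\rm d}x=B(t,x)\dd g$, if $B$ is continuous and $|B(t,\xi)|\le C(1+|\xi|)$.
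\end{lemma}

\begin{proof}
Consider the last equation on an interval $[a,b]$ with $C\mu[a,b]\le1/2$, with initial value $\xi$. Its integral operator is continuous and maps the ball of radius $2|\xi|+1$ of $C([a,b],\R^n)$ into an equicontinuous subset of that ball. Schauder's theorem gives a solution, and finitely many such steps cover any compact interval. On successive intervals of length $r_0$, problem \eqref{P} has this form.

By Gronwall's inequality, solutions with bounded data are uniformly bounded on compact intervals. They therefore satisfy $|x(t)-x(s)|\le C\mu[s,t]$ there, and the Arzel\`a--Ascoli theorem gives the convergence statement.
\end{proof}

Next we localize the scalar equation. Let $g$ be $\alpha$--regular and let $x$ be a solution with $\phi\in\mathcal P_\alpha$, extended as a constant to the left of $t_0-r_1$. Then $x$ is locally $\alpha$--H\"older. Given $\tau\ge t_0$, put
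\[
F(\xi,y)=f\bigl(x(\tau)+\xi,\,x(\rho(\tau)+y)\bigr),\qquad R(\xi)=r(x(\tau)+\xi)-r(x(\tau)).
\]
After translating $\tau$ to $0$, the function $w=x-x(\tau)$ satisfies
\begin{equation}\label{local}
w(t)=\int_0^tB(s,w(s))\dd g(s),\qquad B(t,\xi)=F(\xi,t-R(\xi)).
\end{equation}
We have $R(0)=0$, and there is $L\ge1$ such that, near the origin,
\begin{equation}\label{locest}
|F(\xi,y)-F(\xi',y')|\le L(|\xi-\xi'|+|y-y'|^\alpha),\qquad|R(\xi)-R(\xi')|\le L|\xi-\xi'|.
\end{equation}
For a solution $w$ of \eqref{local}, we write $y(t)=t-R(w(t))$ and $u(t)=B(t,w(t))$.

Equation \eqref{local} has two symmetries. The change $w\mapsto-w$ replaces $(F,R)$ by $(-F(-\xi,y),R(-\xi))$. The change $t\mapsto-t$ replaces $(F,R,g)$ by $(-F(\xi,-y),-R,-g(-t))$.

\begin{lemma}\label{zero}
Let $g$ be $\alpha$--regular with $\alpha>1/2$, assume \eqref{locest}, and let $w$ solve \eqref{local} for small $t\ge0$.
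\begin{enumerate}[label={\rm(\alph*)}]
\item If $u(t_*)=0$, then $w(t)-w(t_*)=O(|t-t_*|^{2\alpha})$ as $t\to t_*$. In particular, $y(t)-y(t_*)=(1+o(1))(t-t_*)$.
\item Suppose that $F(0,0)=0$ and that $F$ is nondecreasing in $y$ on $[-d,d]\times[0,d]$. For small $\delta>0$, put
\[
D=\{(t,\xi):0\le t\le\delta,\ |\xi|\le t/L\}.
\]
Then $B$ is nondecreasing in $t$ on $D$, the graph of $w|_{[0,\delta]}$ lies in $D$, and $u\ge0$ on $[0,\delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X=\sup_{|t-t_*|\le s}|w(t)-w(t_*)|$, with $s$ small. By \eqref{locest}, $|u(t)|\le C(s+X)^\alpha$ for $|t-t_*|\le s$. Hence
\[
X\le C(s+X)^\alpha s^\alpha\le C(s+X)^{2\alpha}.
\]
Since $2\alpha>1$ and $s+X\to0$ as $s\to0$, we get $X\le(s+X)/2$ for small $s$. Thus $X\le s$, and so $X\le Cs^{2\alpha}$.

(b) The graph lies in $D$ by (a). On $D$ we have $0\le t-R(\xi)\le2\delta$, which gives the monotonicity of $B$. It also gives $u\ge F(w,0)\ge-L|w|$. Applying Gronwall's inequality on a component of $\{w<0\}$ shows that this set is empty.

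Suppose that $u(t_1)<0$. Then $w(t_1)>0$, and there is $\xi_1\in(0,w(t_1))$ such that $B(t_1,\cdot)<0$ on $[\xi_1,w(t_1)]$. Choose $[t_2,t_3]\subset[0,t_1]$ on which $w$ goes from $\xi_1$ to $w(t_1)$ and stays between these values. On this interval $u(t)\le B(t_1,w(t))<0$, which contradicts $w(t_3)>w(t_2)$.
\end{proof}

\begin{lemma}\label{invariant}
Let $g$ be $\alpha$--regular with $\alpha>1/2$, assume {\rm(H1)} and {\rm(H2)}, and let $\phi\in\mathcal P_\alpha$. Then every solution of \eqref{P} satisfies $x_t\in\mathcal P_\alpha$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Suppose that $x$ is piecewise monotone up to a time $b\ge t_0$, and localize at $\tau\in[b,b+r_0/2]$. We show that $x$ is monotone on a right neighborhood of $\tau$ and, if $\tau>b$, on a left neighborhood. This is clear if $F(0,0)\ne0$.

Let $F(0,0)=0$. Since $\rho(\tau)<b$, the function $x$ is monotone on each side of $\rho(\tau)$. By (H2), for small $d$, either $F$ or $-F$ is nondecreasing in $y$ on $[-d,d]\times[0,d]$. The same is true on $[-d,d]\times[-d,0]$. Lemma \ref{zero}(b) and the two symmetries show that the velocity does not change sign on either of the required neighborhoods.

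Hence $x$ is piecewise monotone up to $b+r_0/2$, and the result follows by induction.
\end{proof}

\section{Existence and uniqueness above the critical dimension}

We first treat the points where the velocity is not zero. At these points every dimension is allowed, and no modulus of continuity in the state is needed.

\begin{lemma}\label{transversal}
Let $g$ be $\alpha$--regular, $0<\alpha<1$. Let $B$ be continuous near $(0,0)\in\R^2$, with $B(0,0)\neq0$ and $|B(t,\xi)-B(s,\xi)|\le L|t-s|^\alpha$. Then the equation $w(t)=\int_0^tB(s,w(s))\dd g(s)$ cannot have two solutions that differ at every point of an interval $(0,\delta]$.
\end{lemma}

\begin{proof}
Suppose that $w_1,w_2$ are such solutions. Changing signs if necessary, we may assume that $b=B(0,0)>0$ and that $v=w_2-w_1>0$ on $(0,\delta]$. We work in a rectangle on which $b/2\le B\le2b$.

For large $j$, let $t_j$ be the first time at which $v=2^{-j}$, and put $I_j=[t_{j+1},t_j]$. Then $t_j\downarrow0$, $v\le2^{-j}$ on $I_j$, and $I_j$ meets $K$. Apply Lemma \ref{cover} to $I_j$ with $\eta=2^{-j/\alpha}$, and define
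\[
\Theta(s,t)=\int_{w_1(t)}^{w_2(t)}\frac{{\rm d}\xi}{B(s,\xi)}.
\]
On each interval $[a_i,b_i]$, the chain rule gives
\[
\Theta(a_i,b_i)-\Theta(a_i,a_i)=\int_{a_i}^{b_i}\left(\frac{B(t,w_2(t))}{B(a_i,w_2(t))}-\frac{B(t,w_1(t))}{B(a_i,w_1(t))}\right){\rm d}g(t)\le C2^{-j}\mu[a_i,b_i],
\]
because both quotients equal $1+O(\eta^\alpha)$. Both solutions are constant on $[b_i,a_{i+1}]$, so
\[
\Theta(a_{i+1},a_{i+1})-\Theta(a_i,b_i)=\Theta(a_{i+1},b_i)-\Theta(a_i,b_i)\le C2^{-j}(a_{i+1}-a_i)^\alpha.
\]
Adding these inequalities and using \eqref{coverest}, we obtain
\begin{equation}\label{thetasum}
\Theta(a_N,b_N)-\Theta(a_1,a_1)\le C2^{-j}\bigl(j\mu(I_j)+|I_j|^\alpha\bigr).
\end{equation}

The solutions are also constant on $[t_{j+1},a_1]$ and on $[b_N,t_j]$. Hence $v(a_1)=2^{-j-1}$ and $v(b_N)=2^{-j}$. By the continuity of $B$, the left side of \eqref{thetasum} is $2^{-j-1}(b^{-1}+o(1))$ as $j\to\infty$. Since $|I_j|\to0$, it follows that $\mu(I_j)\ge c/j$ for all large $j$. This contradicts $\sum_j\mu(I_j)\le\mu[0,\delta]<\infty$.
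\end{proof}

\begin{theorem}[Existence and uniqueness]\label{unique}
Let $g$ be $\alpha$--regular with $1/2<\alpha<1$, and assume {\rm(H1)} and {\rm(H2)}. For every $t_0\in\R$ and $\phi\in\mathcal P_\alpha$, problem \eqref{P} has exactly one solution $x$ on $[t_0-r_1,\infty)$, and $x_t\in\mathcal P_\alpha$ for all $t\ge t_0$. If continuous histories converge uniformly to $\phi$, then any corresponding solutions converge locally uniformly to $x$.
\end{theorem}

\begin{proof}
By Lemmas \ref{exist} and \ref{invariant}, only uniqueness remains to be proved. Suppose that there are two solutions, and let $\tau_0$ be the last time up to which they agree. Choose a time in $(\tau_0,\tau_0+r_0/2]$ at which they differ, and let $\tau\ge\tau_0$ be the last earlier time at which they are equal.

Since $\rho(\tau)<\tau_0$, the two solutions give the same local equation \eqref{local} at $\tau$. It has solutions $w_1,w_2$ that differ everywhere on some interval $(0,\delta]$. By Lemma \ref{transversal}, $F(0,0)=0$.

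As in the proof of Lemma \ref{invariant}, we may assume, after a change of sign, that Lemma \ref{zero}(b) applies to both solutions on $[0,\delta]$. Thus both are nondecreasing and have their graphs in $D$. We label them so that $w_1<w_2$ on $(0,\delta]$.

\medskip
\noindent\textbf{Statement 1:} $u_1>0$ on $(0,\delta]$.

Suppose that $u_1(t_1)=0$ with $t_1>0$, and put $\xi=w_1(t_1)$. Since $0\le\xi<w_2(t_1)$, there is a last time $t_*\in[0,t_1)$ at which $w_2=\xi$. For $t\in[t_*,t_1]$,
\[
0\le u_2(t_*)=B(t_*,\xi)\le B(t,\xi)\le B(t_1,\xi)=0.
\]
Thus $u_2(t_*)=0$, and $F(\xi,\cdot)$ vanishes on $[y_2(t_*),y_2(t_*)+t_1-t_*]$. By Lemma \ref{zero}(a), $y_2(t)$ lies in this interval for $t$ slightly larger than $t_*$. For these times $|u_2|\le L|w_2-\xi|$, so $w_2=\xi$ by Gronwall's inequality. This contradicts the choice of $t_*$.

\medskip
\noindent\textbf{Statement 2:} With $\sigma_i(\xi)=\min\{t\ge0:w_i(t)=\xi\}$ and the convention $1/0=\infty$,
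\begin{equation}\label{clock}
\int_0^{w_2(\delta)}\frac{{\rm d}\xi}{B(\sigma_2(\xi),\xi)}\le\mu[0,\delta]=\int_0^{w_1(\delta)}\frac{{\rm d}\xi}{B(\sigma_1(\xi),\xi)}.
\end{equation}

Indeed, $\sigma_i(w_i(t))=t$ outside the countably many intervals on which $w_i$ is constant, and these are null for $u_i\dd g$. The substitution $\xi=w_i(t)$ therefore shows that the integral with index $i$ equals $\mu\{t\in[0,\delta]:u_i(t)>0\}$. Now use Statement 1.

\medskip
Finally, $\sigma_2\le\sigma_1$ on $[0,w_1(\delta)]$, and $B$ is nondecreasing in $t$ on $D$. On this interval the left integrand in \eqref{clock} is therefore at least the right one. The left integrand is also positive on the nonempty interval $(w_1(\delta),w_2(\delta))$. This contradicts \eqref{clock}.
\end{proof}

\begin{remark}
Uniqueness in $\mathcal P_\alpha$ fails for the classical integrator $g(t)=t$, by examples of Driver's type \cite{Dr,Re26}. Take $t_0=0$, $f(\xi,z)=z$, $r(\xi)=1+\xi$ near $0$, and $\phi(\theta)=1-|\theta+1|^\alpha$. Then $y=t-x$ solves $y'=|y|^\alpha$, $y(0)=0$. Here the delayed time can stay at a singular point of the history while the velocity is not zero. Lemma \ref{transversal} shows that a regular singular integrator removes this source of nonuniqueness.
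\end{remark}

\section{Nonuniqueness at and below the critical dimension}

The next lemma describes a situation in which the delayed time can move in either direction.

\begin{lemma}\label{branch}
Let $g$ be $\alpha$--regular with $\alpha\le1/2$. Let $n=1$, and let $f,r$ be $C^1$ and satisfy {\rm(H1)}. Let $t_0<p<q$, where $p$ is the left endpoint of a gap and $q$ is the right endpoint of a gap. For a solution $x$ on $[t_0-r_1,q]$, put $z=x(p)$ and $\xi=x(q)$, and let $u$ be the velocity at $p$. Suppose that
\[
r(\xi)=q-p,\qquad f(\xi,z)=0,\qquad\gamma:=-u\,r'(\xi)\,\partial_2f(\xi,z)>0.
\]
If $\alpha=1/2$, suppose also that $\gamma\ge12A^4$. Then $x$ has at least two continuations beyond $q$.
\end{lemma}

\begin{proof}
Write a continuation as $x(q+s)=\xi+w(s)/r'(\xi)$, and put $G(s)=\mu[q,q+s]$. For $0\le s\le r_0$, the equation becomes $w=\Gamma w$, where $\Gamma w(s)=\int_0^sB(\sigma,w(\sigma))\dd G(\sigma)$ and
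\[
B(s,w)=r'(\xi)\,f\Bigl(\xi+\frac{w}{r'(\xi)},\,x(p-\lambda)\Bigr),\qquad\lambda=r\Bigl(\xi+\frac w{r'(\xi)}\Bigr)-r(\xi)-s.
\]
Since $x=z$ on the gap following $p$, we have $B(s,0)=0$ for small $s$. Thus $w=0$ is one solution.

Because $p$ and $q$ are endpoints of gaps, \eqref{reg} gives, for small $\lambda,s\ge0$,
\[
\mu[p-\lambda,p]\ge A^{-1}\lambda^\alpha,\qquad A^{-1}s^\alpha\le G(s)\le As^\alpha.
\]
Let $0\le3s\le w\le\eta$, with $\eta$ small. Then $\lambda=w-s+o(w)$ lies in $[w/2,2w]$, and $x(p-\lambda)-z=-(u+o(1))\mu[p-\lambda,p]$. Therefore
\[
B(s,w)=O(w)+(\gamma+o(1))\mu[p-\lambda,p]\ge\frac\gamma{2A}\Bigl(\frac w2\Bigr)^\alpha\ge\frac{\gamma}{2A^2}G(s).
\]

Let $S=\{w\in C[0,\delta]:3s\le w(s)\le\eta\}$, with $\delta\le\eta/3$ small. For $w\in S$ we have $\Gamma w\le CG(\delta)\le\eta$ and
\[
\Gamma w(s)\ge\frac\gamma{4A^2}G(s)^2\ge\frac\gamma{4A^4}s^{2\alpha}\ge3s.
\]
So $\Gamma$ maps $S$ continuously into an equicontinuous subset of $S$. Schauder's theorem gives a fixed point, which is a second solution.
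\end{proof}

\begin{theorem}\label{nonunique}
Let $g$ be $\alpha$--regular and let $n=1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\alpha\le1/2$ and let $(p,q)$ be a gap, of length $\ell$. Put
\[
t_0=p-\frac\ell2,\qquad a=\frac1{\mu[t_0,p]},\qquad f(\xi,z)=-az,\qquad r(\xi)=\ell-\frac\ell2\tanh\xi.
\]
Then \eqref{P} with the constant history $\phi\equiv k$ has at least two solutions. This holds for every $k>0$ if $\alpha<1/2$, and for every $k\ge24A^4/(a^2\ell)$ if $\alpha=1/2$.
\item Let $\alpha<1/2$, and let $(p,p')$ and $(q',q)$ be gaps with $p<q'$. Let $f,r$ be $C^1$ and satisfy {\rm(H1)}, with
\[
f(0,0)=0,\qquad\partial_2f(0,0)\ne0,\qquad r(0)=q-p,\qquad r'(0)\neq0.
\]
Then there is $t_0$ such that, for every pair $(\tilde f,\tilde r)$ sufficiently close to $(f,r)$ in the uniform $C^1$ distance, problem \eqref{P} has at least two solutions for some polynomial history.
\end{enumerate}
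\end{theorem}

\begin{proof}
(i) Since $r>\ell/2$, we have $\rho<t_0$ on $[t_0,p]$. Hence $x(t)=k(1-a\mu[t_0,t])$ there, and $x=0$ on $[p,q]$. Lemma \ref{branch} applies with $u=-ak$ and $\gamma=a^2k\ell/2$.

(ii) Put $\ell=q-p$ and fix $t_0\in(q'-\ell,p)$. Prescribe $x(t)=\psi(t)$ for $t\le t_0$, where $\psi$ is a small polynomial. By Gronwall's inequality $x$ stays small on $[t_0,q']$, so $\rho<t_0$ there. On this interval $x$ is therefore the unique solution of the Lipschitz equation
\begin{equation}\label{firststep}
{\rm d}x=f\bigl(x,\psi(t-r(x))\bigr)\dd g,\qquad x(t_0)=\psi(t_0),
\end{equation}
and $x(q)=x(q')$. Define $\Lambda(\psi)=(x(p),x(q),u)$, where $u$ is the velocity at $p$.

Let $a=\partial_1f(0,0)$ and $b=\partial_2f(0,0)$. The linearization of \eqref{firststep} at $\psi=0$ has the solution
\[
Y(t)=e^{a(g(t)-g(t_0))}\psi(t_0)+b\int_{t_0}^te^{a(g(t)-g(s))}\psi(s-\ell)\dd g(s).
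\]
The corresponding linear map is $\Lambda_0\psi=(Y(p),Y(q'),aY(p)+b\psi(p-\ell))$. Since $b\ne0$, its components span the same space of functionals as
\[
Y(p),\qquad\int_p^{q'}e^{-ag(s)}\psi(s-\ell)\dd g(s),\qquad\psi(p-\ell).
\]
Regard these as measures acting on $\psi$. Only the first has an atom at $t_0$, and only the third has an atom at $p-\ell<t_0$. The second is not zero, because $\mu[p,q']>0$. They are thus linearly independent, and by the Weierstrass theorem they remain so on polynomials.

Choose polynomials $\psi_e$, linear in $e\in\R^3$, with $\Lambda_0\psi_e=e$. Along the corresponding solutions, $x=O(|e|)$ and $\psi_e(t-r(x))=\psi_e(t-\ell)+O(|e|^2)$. Gronwall's inequality gives $\Lambda(\psi_e)=e+o(|e|)$. Fix a small $\eta>0$ such that $|\Lambda(\psi_e)-e|\le\eta/4$ for $|e|\le\eta$.

The solution of \eqref{firststep} depends continuously on $(e,f,r)$, uniformly for $|e|\le\eta$. So for $(\tilde f,\tilde r)$ close to $(f,r)$ we still have $\rho<t_0$ on $[t_0,q']$, and the perturbed map satisfies $|\tilde\Lambda(\psi_e)-e|\le\eta/2$. Brouwer's theorem, applied to $e\mapsto e^*+e-\tilde\Lambda(\psi_e)$, shows that $\tilde\Lambda$ takes every value $e^*$ with $|e^*|\le\eta/2$.

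By the intermediate value theorem, there are $\xi$ and $z$, tending to $0$ with the perturbation, such that $\tilde r(\xi)=\ell$ and $\tilde f(\xi,z)=0$. For small perturbations, $\tilde r'(\xi)\partial_2\tilde f(\xi,z)\ne0$. Take $e^*=(z,\xi,\pm\eta/4)$, with the sign that makes $\gamma>0$, and apply Lemma \ref{branch}.
\end{proof}

The support of an $\alpha$--regular measure is perfect and nowhere dense, so it has gaps. Theorems \ref{unique} and \ref{nonunique} therefore give our main result.

\begin{corollary}[Critical dimension]\label{critical}
Let $g$ be $\alpha$--regular, $0<\alpha<1$, and let $n=1$. The following conditions are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\alpha>1/2$.
\item Problem \eqref{P} has a unique solution for all $t_0$, all $f,r$ satisfying {\rm(H1)} and {\rm(H2)}, and all $\phi\in\mathcal P_\alpha$.
\item Problem \eqref{P} has a unique solution for all $t_0$, all $f(\xi,z)=-az$ with $a>0$, all real--analytic $r$ as in {\rm(H1)}, and all constant $\phi$.
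\end{enumerate}
\end{corollary}

\begin{example}
For the Cantor functions of Example \ref{cantor}, condition (i) reads $\lambda>1/4$. Consider
\[
{\rm d}x(t)=-2\,x\Bigl(t-\frac12+\frac14\tanh x(t)\Bigr)\dd g_\lambda(t),\qquad x_0\equiv k.
\]
For $\lambda>1/4$, the solution is unique for every $k$. For $\lambda=1/4$ and large $k$, the solution reaches $0$ at time $1/4$ and stays there until time $3/4$. It may then remain at $0$ or leave it.
\end{example}

The next lemma will show that piecewise monotonicity of the history cannot be dropped. We will also use it for systems.

\begin{lemma}\label{escape}
Let $J=[a,b]$, let $B\colon J\times\R\to[0,\infty)$ be bounded and continuous, and let $\nu$ be a finite nonzero measure on $J$. Let $Q,\theta,\delta_0>0$. Suppose that $\nu(I)\le Q\delta^\theta$ whenever $0<\delta\le\delta_0$ and a solution of ${\rm d}w=B(t,w)\dd g$ stays in $[\delta,2\delta]$ on a compact interval $I\subset J$. Then there is a solution with
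\[
w(a)=0,\qquad w(b)\ge\min\Bigl\{\delta_0,\ \bigl((2^\theta-1)\nu(J)/Q\bigr)^{1/\theta}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $w_k$ be a solution with $w_k(a)=1/k$, and put $W=w_k(b)$. Since $w_k$ is positive and nondecreasing, $J$ is covered by the intervals $\{2^{-j}W\le w_k\le2^{1-j}W\}$, $j\ge1$. If $W\le\delta_0$, this gives $\nu(J)\le QW^\theta/(2^\theta-1)$. So every $w_k$ satisfies the stated lower bound. Let $k\to\infty$ and use Lemma \ref{exist}.
\end{proof}

\begin{example}
Let $g$ be $\alpha$--regular, $0<\alpha<1$, and choose $J=[t_0,t_0+1]$ with $\mu(J)>0$. Take
\[
\phi(\theta)=\dist(t_0+2+\theta,K)^\alpha,\qquad f(\xi,z)=z,\qquad r(\xi)=2-\tanh(\xi-\phi(0)).
\]
The history is $\alpha$--H\"older, and (H1) and (H2) hold. On $J$, the function $w=x-\phi(0)$ satisfies ${\rm d}w=\dist(t+\tanh w,K)^\alpha\dd g$, which has the solution $w=0$.

Suppose that a solution stays in $[\delta,2\delta]$ on $I$, with $\delta\le1/6$, so that $\delta/2\le\tanh w\le2\delta$. Apply Lemma \ref{cover} with $\eta=3\delta$. For $1<i<N$, the intervals $[b_i-\delta/4,b_i]$ are disjoint, lie in $I$, and have measure at least $c\delta^\alpha$. On them the velocity is at least $(\delta/4)^\alpha$. Hence $\delta\ge c(N-2)\delta^{2\alpha}$, and
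\[
\mu(I)\le CN\delta^\alpha\le C(\delta^\alpha+\delta^{1-\alpha}).
\]
Lemma \ref{escape} gives a second solution with $w(t_0)=0$.
\end{example}

\section{Systems of equations}\label{systems}

In a system, the delay can stay constant while the state moves. The singularities of a periodic measure can then remain aligned with their delayed copies. Suppose that
\begin{equation}\label{periodic}
g(t+T)-g(t)=m>0\qquad\text{for all }t,
\end{equation}
as in condition (C3) of \cite{MOR}, and normalize $g(0)=0$. Consider the planar problem
\begin{equation}\label{planar}
\begin{aligned}
{\rm d}x_1&={\rm d}g,\\
{\rm d}x_2&=\Bigl[x_1\Bigl(t-T+\frac T2\tanh x_2(t)\Bigr)-x_1(t)+m\Bigr]{\rm d}g,
\end{aligned}
\end{equation}
with $t_0=0$ and $\phi\equiv(0,-m^2/2)$. Here $f$ is affine, $r$ is real--analytic, and (H1) holds.

Recall from \cite[Chapter 3]{Fa} that the packing dimension of a set is the infimum of $\sup_i\overline{\dim}_BE_i$ over its countable covers by bounded sets $E_i$, where $\overline{\dim}_B$ is the upper box dimension.

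\begin{theorem}\label{packing}
Assume \eqref{periodic}, and suppose that some Borel set of packing dimension less than $1$ has positive $\mu$--measure. Then \eqref{planar} has at least two solutions on $[0,2T]$. Both satisfy $\rho(t)-\rho(s)\ge t-s$ for $s\le t$.
\end{theorem}

\begin{proof}
We have $x_1=g$ for $t\ge0$. On $[0,T]$, the function $x_2=-(m-g)^2/2$ solves the second equation, since it gives $\rho\le0$. It vanishes at $T$. By \eqref{periodic}, it can be continued by any solution of
\begin{equation}\label{test}
{\rm d}w=\mu\Bigl[t,\,t+\frac T2\tanh|w|\Bigr]{\rm d}g,\qquad w(T)=0.
\end{equation}
The resulting $x_2$ is nondecreasing, which gives the inequality for $\rho$. One solution of \eqref{test} is $w=0$.

By hypothesis and periodicity, there are $\beta\in(0,1)$ and a compact set $E\subset[T,2T]$ with $\mu(E)>0$ and $\overline{\dim}_BE<\beta$. Put $\nu=\mu|_E$. Given $0<\delta\le1$ and an interval $I\subset[T,2T]$, partition $E\cap I$ into $N\le C\delta^{-\beta}$ Borel sets $E_i$ of diameter at most $\frac T2\tanh\delta$. Since $\nu$ has no atoms, the Cauchy--Schwarz inequality gives
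\begin{equation}\label{energy}
\int_I\mu\Bigl[t,\,t+\frac T2\tanh\delta\Bigr]{\rm d}g(t)\ge\frac12\sum_{i=1}^N\nu(E_i)^2\ge c\,\nu(I)^2\delta^\beta.
\end{equation}
If a solution of the differential equation in \eqref{test} stays in $[\delta,2\delta]$ on $I$, then the left side of \eqref{energy} is at most $\delta$. Hence $\nu(I)\le C\delta^{(1-\beta)/2}$. By Lemma \ref{escape}, problem \eqref{test} has a solution with $w(2T)>0$.
\end{proof}

In particular, the theorem applies to every $\alpha$--regular $g$ satisfying \eqref{periodic}. An increasing delayed time, which gives uniqueness in the classical setting of \cite{Wi}, is therefore no longer enough. It becomes enough under a condition on the \emph{correlation integral}
\[
\mathcal C_J(\delta)=(\mu\times\mu)\{(s,t)\in J\times J:|s-t|\le\delta\}.
\]

\begin{theorem}\label{correlation}
Assume {\rm(H1)}, let $\phi$ be Lipschitz, and let $J=[t_0,t_0+\sigma]$. Suppose that
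\begin{equation}\label{corr}
\liminf_{\delta\downarrow0}\frac{\mathcal C_J(\delta)}{\delta\log(1/\delta)}=0.
\end{equation}
Let $x$ be a solution of \eqref{P} on $J$ such that, for some $\kappa>0$, $\rho(t)-\rho(s)\ge\kappa(t-s)$ whenever $s\le t$ in $J$. Then $x$ is the only solution on $J$.
\end{theorem}

\begin{proof}
We may assume that $\kappa\le1$. Let $\nu=\mu|_J$, let $\lambda$ be the image of $\nu$ under $\rho$, and let $L\ge1$ be a Lipschitz constant of $r$. On $[t_0-r_1,t_0+\sigma]$ we have $|x(b)-x(a)|\le C(b-a+\nu[a,b])$ for $a\le b$.

Suppose that $\tilde x$ is another solution, and let $\tau$ be the last time up to which it agrees with $x$. For large $j$, let $t_j$ be the first time at which $|x-\tilde x|=2^{-j}$, and put $I_j=[t_{j+1},t_j]$. Then $t_j\downarrow\tau$. On $[\tau,\tau+r_0]$, the delayed values of both solutions are values of $x$. Therefore, with $\ell_j=L2^{-j}$,
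\[
2^{-j-1}\le C\int_{I_j}\bigl(2^{-j}+\nu[\rho(s)-\ell_j,\rho(s)+\ell_j]\bigr)\dd g(s).
\]
Since $\mu(I_j)\to0$, there are $c>0$ and $j_0$ such that
\begin{equation}\label{eachscale}
c\le\int_{I_j}\frac{\nu[\rho(s)-\ell_j,\rho(s)+\ell_j]}{\ell_j}\dd g(s)\qquad\text{for all }j\ge j_0.
\end{equation}

Given a small $\delta>0$, put $\eta=\kappa\delta/2$. Define $\nu_\eta(y)=\nu[y-\eta,y+\eta]/(2\eta)$, and define $\lambda_\eta$ in the same way. By Fubini's theorem and the assumption on $\rho$,
\[
\|\nu_\eta\|_{L^2}^2\le\frac{\mathcal C_J(\delta)}{\kappa\delta},\qquad\|\lambda_\eta\|_{L^2}^2\le\frac{\mathcal C_J(\delta)}{\kappa\delta}.
\]
If $|y-\rho(s)|\le\eta\le\ell_j$, then
\[
\nu[\rho(s)-\ell_j,\rho(s)+\ell_j]\le\int_{y-3\ell_j}^{y+3\ell_j}\nu_\eta\le6\ell_j\,\mathcal M\nu_\eta(y).
\]
Average this over $y\in[\rho(s)-\eta,\rho(s)+\eta]$ and insert it in \eqref{eachscale}. Then sum over all $j\ge j_0$ with $\ell_j\ge\eta$. The intervals $I_j$ do not overlap, so Theorem \ref{HL} gives
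\[
c\log\frac1\delta\le\int_\R\mathcal M\nu_\eta(y)\,\lambda_\eta(y)\dd y\le C\,\frac{\mathcal C_J(\delta)}{\delta}
\]
for all small $\delta$. This contradicts \eqref{corr}.
\end{proof}

Condition \eqref{corr} holds if $\mu$ has a density in $L^2(J)$, since then $\mathcal C_J(\delta)=O(\delta)$. The next two examples show that its order is optimal and that it admits very singular measures.

\begin{example}\label{sqrt}
Let $g(t)=4\sqrt t$ on $[0,1]$, extended by \eqref{periodic} with $T=1$ and $m=4$. Then
\[
\mathcal C_{[0,2]}(\delta)\le C\int_0^1\min\Bigl\{\sqrt\delta,\frac\delta{\sqrt t}\Bigr\}\frac{{\rm d}t}{\sqrt t}+C\delta^{3/2}=O\Bigl(\delta\log\frac1\delta\Bigr).
\]
Suppose that $w(1+s)\ge8s$ for small $s\ge0$. Then $\frac12\tanh w\ge3s$, so the integrand in \eqref{test} is at least $g(4s)-g(s)=g(s)$. Its integral over $[1,1+s]$ is at least $g(s)^2/2=8s$. The fixed point argument of Lemma \ref{branch} gives a nonzero solution of \eqref{test}. Thus \eqref{corr} cannot be replaced by boundedness of the quotient.
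\end{example}

\begin{example}
Let $n_1=2$ and $n_{i+1}=4^{n_i^2}$, and let $Z$ be the set of integers in $\bigcup_i(n_i,n_i^2]$. Let $\mu$ be the $1$--periodic extension of the law of $\sum_{j\ge1,\,j\notin Z}\omega_j2^{-j}$, where the $\omega_j$ are independent fair bits. For $k=n_{i+1}$, each dyadic interval of length $2^{-k}$ has measure at most $2^{n_i^2-k}=\sqrt k\,2^{-k}$. Hence $\mu$ has no atoms, and \eqref{corr} holds on every compact interval.

On the other hand, the support of this law is covered by $2^{n_i}$ intervals of length $2^{-n_i^2}$ for every $i$. So $K$ has Hausdorff dimension zero. By Theorem \ref{correlation}, packing dimension cannot be replaced by Hausdorff dimension in Theorem \ref{packing}.
\end{example}

\section{Application to periodic averaging}

Averaging replaces a solution by a function computed from the data. When solutions are not unique, their spread limits the accuracy of any such replacement. In the scaling of \cite[Theorem 4.1]{MOR}, we consider
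\begin{equation}\label{avg}
\begin{aligned}
x(t)=\phi(0)&+\eps\int_0^tf\bigl(s,x(s),x(\rho(s))\bigr)\dd h(s)\\
&+\eps^2\int_0^tf_1\bigl(s,x(s),x(\rho(s))\bigr)\dd h(s),\qquad x_0=\phi,
\end{aligned}
\end{equation}
where $\rho(s)=s-r(x(s))$. We assume the following conditions.
\begin{enumerate}[leftmargin=3em]
\item[(H3)] $h$ is $\alpha$--regular, $0<\alpha<1$, and $h(t+T)-h(t)=m>0$ for all $t$.
\item[(H4)] $f,f_1\colon\R\times\R^n\times\R^n\to\R^n$ are continuous, $T$--periodic in the first variable, and uniformly Lipschitz in the other two. The delay $r$ is as in (H1).
\end{enumerate}

\begin{theorem}\label{funnel}
Assume {\rm(H3)}, and let $L,M>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Under {\rm(H4)}, there is $C>0$ with the following property. If $0<\eps\le1$, and the supremum norm and the Lipschitz constant of $\phi$ are at most $M$, then any two solutions of \eqref{avg} satisfy
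\[
\sup_{0\le t\le L/\eps}|x(t)-\tilde x(t)|\le C\eps^{1/(1-\alpha)}.
\]
\item There are $c>0$, a planar equation satisfying {\rm(H4)}, and constant histories $\phi^\eps\to0$ such that, for every small $\eps>0$, two solutions with history $\phi^\eps$ satisfy
\[
\sup_{0\le t\le L/\eps}|x(t)-\tilde x(t)|\ge c\,\eps^{1/(1-\alpha)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We normalize $h(0)=0$ and write $\mu={\rm d}h$. All constants below are independent of $\eps$.

(i) By (H3), $\eps h(L/\eps)\le m(L/T+1)$. Gronwall's inequality bounds all solutions uniformly on $[-r_1,L/\eps]$. Hence
\[
|x(a)-x(b)|\le C\bigl(|a-b|+\eps|a-b|^\alpha\bigr)\qquad\text{for }|a-b|\le r_1.
\]
Put $V(t)=\sup_{s\le t}|x(s)-\tilde x(s)|$ and $V_*=V(L/\eps)$. At time $s$, the two delayed values differ by at most $C(V(s)+\eps V(s)^\alpha)$. Therefore
\[
V(t)\le C\eps V_*^\alpha+C\eps\int_0^tV(s)\dd h(s).
\]
Gronwall's inequality gives $V_*\le C\eps V_*^\alpha$, which proves (i).

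(ii) Take \eqref{planar} with $g=\eps h$, so that $m$ is replaced by $\eps m$. This is \eqref{avg} with
\[
f(s,\xi,z)=(1,z_1-\xi_1),\qquad f_1=(0,m),\qquad\phi^\eps\equiv(0,-\eps^2m^2/2).
\]
Equation \eqref{test} becomes ${\rm d}w=\eps^2\mu[t,t+\frac T2\tanh|w|]\dd h$, with $w(T)=0$.

By the lower bound in \eqref{reg}, $K\cap[T,2T]$ is covered by $C\delta^{-\alpha}$ intervals of length $\delta$, for $0<\delta\le1$. Hence \eqref{energy} holds for $h$, on every period, with $\nu=\mu$ and $\beta=\alpha$. Lemma \ref{escape}, with $Q=C/\eps$ and $\theta=(1-\alpha)/2$, gives a solution with $w(2T)\ge c\eps^{2/(1-\alpha)}$.

Extend this solution to $[T,\infty)$ and put $w_k=w(kT)$. As long as $w_k\le1$, inequality \eqref{energy} gives
\[
w_{k+1}\ge w_k\bigl(1+c\eps^2w_k^{\alpha-1}\bigr).
\]
For $k\ge2$ the number $\eps^2w_k^{\alpha-1}$ is bounded, because $w_k\ge w_2$. Raising the inequality to the power $1-\alpha$, we obtain $w_{k+1}^{1-\alpha}\ge w_k^{1-\alpha}+c\eps^2$. For $k=\lfloor L/(\eps T)\rfloor$ and small $\eps$, it follows that $w_k^{1-\alpha}\ge c\eps$. Comparing with the solution $w=0$ proves (ii).
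\end{proof}

\begin{remark}
In this class, no approximation determined by the data can have error $o(\eps^{1/(1-\alpha)})$ for all solutions on $[0,L/\eps]$. This is compatible with a first--order estimate such as that of \cite{MOR}. It rules out a general $O(\eps^2)$ estimate when $\alpha<1/2$. For the middle--thirds Cantor function the exponent is $\log3/\log(3/2)\approx2.71$, which rules out a general $O(\eps^3)$ estimate.
\end{remark}

\section{Conclusions}

When the solution is evaluated at a single state--dependent time, uniqueness for a measure equation depends on the fine structure of the integrator. For Ahlfors regular integrators and scalar piecewise monotone data, the deciding quantity is the dimension. The threshold is $1/2$, and the critical value lies on the side of nonuniqueness. For systems, a periodic integrator that charges a set of packing dimension less than one already allows branching. For regular periodic integrators, this branching limits the accuracy of averaging to the order $\eps^{1/(1-\alpha)}$.

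We have not treated integrators with jumps, several delays, or delays that may vanish. The critical dimension is established only for regular measures, and it would be natural to look for its counterpart for multifractal ones. For systems, Theorems \ref{packing} and \ref{correlation} leave some integrators undecided, and we do not have a necessary and sufficient condition on $g$.

\end{document}
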